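\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notn}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Sine}{\mathrm{Sine}_1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title[GOE Statistics of the Watts--Strogatz Graph]{GOE Statistics of the Watts--Strogatz Random Graph at Large Fixed Degree}
\author{Claude}
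\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the adjacency matrix $A_n$ of the Watts--Strogatz small-world graph on the scale of its eigenvalue spacing, with the mean degree $k$ and the rewiring probability $p$ held fixed as $n\to\infty$. Fix $p\in(0,1]$ and a compact interval $I\subset(-2\sqrt{2-p},2\sqrt{2-p})$, and let $k$ be a sufficiently large constant depending on $p$ and $I$. We prove that the rescaled eigenvalues of $A_n/\sqrt{kp}$ near an energy $E$ converge to the bulk process of the Gaussian orthogonal ensemble, in measure with respect to $E\in I$. For almost every $E\in I$ we also prove a local law on all scales much larger than $1/n$, and delocalization of the eigenvectors at $E$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Watts and Strogatz \cite{WS} introduced their random graph in 1998 as a network that has the many triangles of a lattice and the short distances of a random graph. Its spectrum was first explored numerically \cite{FDBV}. Nakkirt \cite{Nak} computed the first three limiting moments for fixed $k$ and $p$. The third is $\frac34k(k-2)(1-p)^3$, so the triangles remain visible in the eigenvalue distribution. Alimohammadi, I\c{s}\i k and Saberi \cite{AIS} found the local limit of the graph, and Meunier and O'Rourke \cite{MO} proved the semicircle law when $kp\to\infty$ and $k=o(n)$.

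These theorems concern intervals that contain a positive fraction of the eigenvalues. Simulations show a sharper phenomenon: the spacings between consecutive eigenvalues follow the Gaussian orthogonal ensemble (GOE) \cite{BJ,MRJ}. We prove this prediction for every fixed $p>0$ and every sufficiently large fixed $k$, in measure with respect to the energy in the bulk. Since $p$ may be small, the clustering of the graph may be arbitrarily close to that of the lattice.

For Erd\H{o}s--R\'enyi graphs, GOE statistics were proved for polynomial mean degree in \cite{HLY}, for polylogarithmic mean degree in \cite{HK}, and, after averaging the energy, for any diverging mean degree in \cite{ERdiv}. At fixed degree they were proved for random regular graphs in \cite{OAI,HHW}. These last proofs use the local law of a graph whose typical neighborhood is a deterministic tree. Here the neighborhoods are random and contain many cycles, the edges are dependent, and there is no explicit limiting resolvent.

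We use the construction of \cite{Nak}.

\smallskip\noindent\textbf{Required:} an even number $k=2h$, a probability $p$, and the vertices $1,\dots,n$ on a ring. Vertex $i$ \emph{owns} $h$ \emph{slots} $(i,j)$, $1\le j\le h$. Initially the slot $(i,j)$ holds the edge $\{i,i+j\}$, with addition modulo $n$.

\smallskip\noindent\textbf{Algorithm:} visit the slots in lexicographic order.
\begin{itemize}
\item With probability $1-p$ the slot is \emph{kept}.
\item Otherwise it is \emph{rewired}. Its edge is replaced by a \emph{shortcut} from the owner to a \emph{target}. The target is uniform among the vertices at ring distance greater than $h$ from the owner that are not already adjacent to it.
\end{itemize}

\begin{defn}
$SW(n,k,p)$ is the law of the output. The owner and the target of a slot $e$ are denoted by $o(e)$ and $t(e)$.
\end{defn}

\begin{rem}
We keep $k$ and $p>0$ fixed and let $n\to\infty$. The event that some slot has no admissible target has vanishing probability, and any convention may be used there.
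\end{rem}

\section{The Eigenvalue Distribution}
\begin{defn}
Let $A=A_n$ be the adjacency matrix. Put $d=kp$, $\sigma=d^{-1/2}$ and $H=H_n=\sigma A_n$, with eigenvalues $\lambda_1,\dots,\lambda_n$. In the \emph{independent model} $IW(n,k,p)$ the targets are independent and uniform on all vertices. Multiple edges then add up, and a loop adds $2$ to the diagonal of $A$. A configuration is \emph{simple} if every shortcut has ring length greater than $h$ and no two shortcuts have the same ends.
\end{defn}

\begin{prop}\label{density}
There is a bounded sequence $\pi_n$ such that
\[
\frac{d\P_{SW}}{d\P_{IW}}-\pi_n\mathbf 1_{\mathrm{simple}}\longrightarrow0\quad\text{in }L^1(\P_{IW}).
\]
In particular, convergence and boundedness in probability pass from $IW$ to $SW$.
\end{prop}
\begin{proof}
Let $b_e$ count the shortcuts of earlier slots that meet $o(e)$. The density is $\mathbf 1_{\mathrm{simple}}\prod_e n/(n-k-1-b_e)$, the product being over rewired slots. As long as all degrees are at most $\sqrt n$, each rewiring hits a given vertex with probability at most $2/n$. So all degrees are at most $\sqrt n$ with probability $1-o(1)$ in both models. On that event the logarithm of the product is $n^{-1}\sum_e(k+1+b_e)+o(1)$, which is bounded because $\sum_eb_e\le hkn$. Changing one slot changes the sum by at most a constant plus the degree of its owner. By the Efron--Stein inequality, the sum has variance $O(n)$ under $IW$.
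\end{proof}

\begin{prop}
In both models $n^{-1}\sum_i\delta_{\lambda_i}$ converges weakly in probability to the same deterministic law $\mu=\mu_{k,p}$.
\end{prop}
\begin{proof}
The graph $IW$ converges locally in probability \cite[Theorem 3.1]{AIS}. Delete all edges at vertices of degree greater than $R$. The spectral moments of the resulting bounded matrix are averages of bounded local functions, so they converge. The rank of the change, divided by $n$, is small for large $R$. Let $R\to\infty$ and use Proposition \ref{density}.
\end{proof}

\begin{notn}
For almost every $E$ the limit $m_*(E)=\lim_{\eta\downarrow0}\int(x-E-\ii\eta)^{-1}d\mu(x)$ exists, and $\rho(E)=\pi^{-1}\im m_*(E)$ is the density of the absolutely continuous part of $\mu$. The semicircle law of variance $2-p$ has density $\rho_{\rm sc}$ and Stieltjes transform $m$, so $1+zm+(2-p)m^2=0$. A GOE matrix $Z$, of any size, has entries of variance $1$ off the diagonal and $2$ on it. We write $\Sine(\rho)$ for the bulk limit of the GOE eigenvalues \cite{VV}, scaled to have intensity $\rho$.
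\end{notn}

\section{The Method of Resolvents}
Moments do not resolve the scale $1/n$, so we work with $G=(H-z)^{-1}$. Throughout, $z=E+\ii\eta$ and $y=n\eta$. For a rewired slot $e$, the matrices $H^e$ and $G^e$ are defined with its shortcut deleted. For a vertex set $U$, let $G^{(U)}$ be the resolvent with the rows and columns of $U$ deleted, extended by zero. Once $U$ is specified, put
\[
W(a)=(\im G^{(U)})^{1/2}a\quad(a\in\R^n),\qquad W_t=W(\be_t),\qquad a_v=A\be_v .
\]

\begin{lem}\label{tools}
\begin{enumerate}
\item[(a)] $\sum_t|G_{xt}|^2=\im G_{xx}/\eta$.
\item[(b)] If $\tilde G=G^{(U)}$ with $|U|\le r$, or $\tilde G$ is the resolvent of a symmetric rank $r$ perturbation of $H$, then $n^{-1}\sum_t|G_{tt}-\tilde G_{tt}|\le2r/y$.
\item[(c)] If $\eta'<\eta$, then $|G_{xx'}(E+\ii\eta')-G_{xx'}(z)|\le(\eta/\eta'-1)(\im G_{xx}(z)\im G_{x'x'}(z))^{1/2}$. If $F$ is analytic on the upper half-plane $\C_+$ and $\im F\ge0$, then $|F(s)-F(s')|\le C\im F(s)$ for $s,s'$ in a fixed compact set.
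\item[(d)] Let $e$ have ends $v\ne t$. Put $\beta=G^e_{vt}$ and $\Delta=(1+\sigma\beta)^2-\sigma^2G^e_{vv}G^e_{tt}$. Then
\[
(1+\sigma\beta)G_{tx}=G^e_{tx}-\sigma G^e_{tt}G_{vx},\qquad G_{vv}=G^e_{vv}/\Delta,\qquad G_{tt}=G^e_{tt}/\Delta .
\]
\item[(e)] If $\phi$ is supported in $U$ and $\psi=G\phi$, then $\im\langle\phi,G\phi\rangle\ge\sigma^2\|\sum_{v\in U}\psi_vW(a_v)\|^2$.
\item[(f)] Let $t$ be uniform on a set of at least $n/2$ vertices. The probability that $W_t$ has projection longer than $\eps$ on a given subspace of dimension $r$ is at most $2r/(\eps^2y)$.
\end{enumerate}
\end{lem}
\begin{proof}
Parts (a), (d) and the first half of (c) follow from the resolvent identity. The second half of (c) is the Schwarz--Pick lemma. In (b) the difference has rank at most $r$ and norm at most $2/\eta$. For (e), Schur's formula shows that $-\im(G_{UU}^{-1})$ dominates the Gram matrix of the vectors $\sigma W(a_v)$. For (f), use $\sum_tW_tW_t^T=\im G^{(U)}\le1/\eta$ and Markov's inequality.
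\end{proof}

\begin{lem}\label{sample}
In $IW$, condition on which slots are rewired. Put $\Gamma_e=G^e_{t(e)t(e)}$, and let $\nu_n$ be the empirical law of the $G_{tt}$. For a fixed family of disjoint $r$-tuples of rewired slots and a bounded Lipschitz function $\varphi$,
\[
\E\Big|\frac1n\sum_{(e_1,\dots,e_r)}\Big(\varphi(\Gamma_{e_1},\dots,\Gamma_{e_r})-\int\varphi\,d\nu_n^{\otimes r}\Big)\Big|^2\le C\Big(\frac1y+\frac1n\Big).
\]
The same holds jointly for two spectral parameters, with the smaller $y$.
\end{lem}
\begin{proof}
Take two distinct tuples and delete their $2r$ shortcuts, obtaining a resolvent $\tilde G$. For each deleted $e$, the target $t(e)$ is uniform and independent of $(G^e,\tilde G)$. By Lemma \ref{tools}(b), replacing $\Gamma_e$ by $\tilde G_{t(e)t(e)}$, and $\nu_n$ by the empirical law of the $\tilde G_{tt}$, costs $O(1/y)$. After this replacement the two summands are independent and centered given $\tilde G$. The diagonal terms contribute $O(1/n)$.
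\end{proof}

We can now state the results. In both theorems $p\in(0,1]$, $I$ is a compact subinterval of $(-2\sqrt{2-p},2\sqrt{2-p})$, and the graph has law $SW(n,k,p)$.

\begin{thm}\label{A}
For each $\eps>0$ there is $k_0(p,I,\eps)$ such that, for every fixed even $k\ge k_0$ and almost every $E\in I$, the following hold.
\begin{enumerate}
\item $\rho(E)>0$ and $\rho(E)\ge\rho_{\rm sc}(E)-\eps$.
\item If $\eta_n\to0$ and $n\eta_n\to\infty$, then $n^{-1}\Tr G(E+\ii\eta_n)\to m_*(E)$ in probability.
\item For fixed $R$, with probability tending to one, every unit eigenvector with eigenvalue within $R/n$ of $E$ has all its entries at most $n^{-1/2+\eps}$ in absolute value.
\end{enumerate}
\end{thm}

\begin{thm}\label{B}
There is $k_0(p,I)$ such that, for every fixed even $k\ge k_0$ and every continuous compactly supported $\psi\ge0$,
\[
\lim_{n\to\infty}\int_I\Big|\,\E\exp\Big(-\sum_i\psi\big(n(\lambda_i-E)\big)\Big)-\E\exp\Big(-\sum_{x\in\Sine(\rho(E))}\psi(x)\Big)\Big|\,dE=0 .
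\]
\end{thm}

\begin{rem}
By part (1), $\int_I\rho$ is as close to $1$ as we wish if $I$ and $k$ are large enough. The absolute value in Theorem \ref{B} is inside the integral, so the statement is stronger than convergence in law after averaging the energy. We claim nothing at a prescribed energy or for small $k$.
\end{rem}

Sections \ref{s:weak}--\ref{s:local} prove Theorem \ref{A}, working in $IW$. Theorem \ref{B} rests on the following observation. The graph already contains order $n$ copies of each admissible finite tree, so planting a few more hardly changes its law. Yet suitable trees act on the eigenvalues near $E$ like an added GOE matrix of arbitrarily large strength. The plan of turning a symmetry of a graph law into a Gaussian perturbation appears in \cite{OAI}, where the symmetry is edge switching. The identities in Section \ref{s:local} are block versions of the flux conservation used on trees in \cite{AW,AS}, and their use is related to the hyperbolic contraction of \cite{FHS}.

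\section{The Weak Local Law}\label{s:weak}
In this section $c$, $O(\cdot)$ and $o_k(1)$ depend only on $p$ and $I$, and $o_k(1)\to0$ as $k\to\infty$. The constant $C$ may also depend on $k$ and $\delta$.

\begin{prop}\label{weak}
There are $c_0,C_1>0$, depending only on $p$ and $I$, with the following property. Let $\delta>0$ and let $k$ be large in terms of $p,I,\delta$. For $E\in I$ and $K\ge1$, let $\Omega_K$ be the event that for all $\eta\in[K/n,1]$
\[
\#\{t:\im G_{tt}\ge3c_0,\ |G_{tt}|\le2C_1\}\ge(1-\delta)n,\qquad n^{-1}\im\Tr G\ge\im m(z)-\delta .
\]
Then $\P(\Omega_K^c)\le C/K+o(1)$ as $n\to\infty$.
\end{prop}
\begin{proof}
Write $H=L+R$, where $L$ contains the kept edges and $R$ the shortcuts. Divide the ring into \emph{windows}, which are intervals of length between $k^2$ and $2k^2$. Let $L_U$ be the restriction of $L$ to a window $U$. With probability $1-o(1)$ the following three properties hold.
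\begin{enumerate}
\item[(T1)] At most $e^{-ck}n$ vertices have degree above $2k$ or own fewer than $0.4d$ rewired slots. Also $\sum_v\deg(v)^2\le2k^2n$ and $\Tr H^2\le2n/p$.
\item[(T2)] For all $x\in\C^n$ we have $\sum_v|(\sigma Rx)_v-n^{-1}\sum_tx_t|\le o_k(1)n\|x\|_\infty$.
\item[(T3)] The spectral distribution of $\bigoplus_UL_U$ is within L\'evy distance $o_k(1)$ of the semicircle law of variance $1-p$.
\end{enumerate}
Property (T1) follows from Chernoff's bound and the law of large numbers. For (T2), if $x,x'$ are sign vectors, then $\langle x',\sigma Rx\rangle$ is a sum of $nh$ independent terms bounded by $2/d$, with mean $n^{-1}(\sum x_t)(\sum x'_t)$. Apply Hoeffding's inequality and a union bound over the $4^n$ pairs. For (T3), $L-\E L$ is a band matrix with independent entries and row variance $1-p$, which obeys the semicircle law \cite{MPK}. The circulant $\E L$ has eigenvalues bounded by $\sigma(1+1/|\sin(\theta/2)|)$ at frequency $\theta$. It is therefore the sum of a matrix of rank $o_k(1)n$ and one of norm $o_k(1)$. Cutting into windows is a change of rank $O(n/k)$.

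Fix a large $\eta_0=\eta_0(p)$, then a small $c_0$, and put $C_1=10/c_0$. Let $\chi$ be the radial projection onto the disc of radius $2C_1$, and $\bar m=n^{-1}\sum_t\chi(G_{tt})$. For $\eta\le\eta_0$ consider the condition
\[
\mathcal A(z):\qquad \#\{t:\im G_{tt}\ge2c_0\}\ge n/2,\qquad|\bar m-m(z)|\le\tfrac12\im m(z).
\]
It holds at $\eta=\eta_0$ by (T1) and $|G_{tt}+1/z|\le\|H\be_t\|/\eta^2$. We show that, outside an event of probability $C/y$, condition $\mathcal A(z)$ and (T1)--(T3) imply
\begin{equation}\label{improve}
\#\{t:\im G_{tt}\ge4c_0,\ |G_{tt}|\le C_1\}\ge(1-o_k(1))n,\qquad\bar m=m(z)+o_k(1).
\end{equation}

\emph{Step 1: bounds on windows.} Call $v$ \emph{open} if it owns at least $d/8$ rewired slots with $\im\Gamma_e\ge c_0$. Apply Lemma \ref{sample} to the rewired slots of each vertex, with a Lipschitz cutoff between $c_0$ and $2c_0$, and use Chernoff's bound. Outside an event of probability $C/y$, at most $e^{-ck}n$ vertices are not open.

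Fix a window $U$ and put $\eps=k^{-10}$. Condition on which slots are rewired and on the targets of the slots not owned by $U$. This determines $G^{(U)}$ and the vectors $W(a_v)-\sum_{o(e)=v}W_{t(e)}$, $v\in U$. Let $\mathcal F$ be the span of these vectors. Reveal the remaining targets one at a time. By Lemma \ref{tools}(f), (b) and (a), with probability $1-C/y$ no rewired slot $e$ owned by $U$ is a loop, and each satisfies:
\begin{enumerate}
\item[(i)] the projection of $W_{t(e)}$ on the span of $\mathcal F$ and the earlier vectors has length at most $\eps$;
\item[(ii)] $|\,\|W_{t(e)}\|^2-\im\Gamma_e|\le\eps$;
\item[(iii)] if $x\in U$ and $\im G^e_{xx}\le C_1$, then $|G^e_{xx'}|\le\eps$ for all $x'$ within ring distance $2k^2$ of $t(e)$.
\end{enumerate}
Call $U$ \emph{sound} if this holds and all its vertices are open and have degree at most $2k$. In a sound window, Gram--Schmidt orthogonalization gives $\sigma^2\|\sum_v\psi_vW(a_v)\|^2\ge(c_0/10)\|\psi\|^2$ for all $\psi\in\C^U$. This remains true if one vector $W_{t(e)}$ is omitted. By Lemma \ref{tools}(e),
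\begin{equation}\label{window}
\|G_{UU}\|\le C_1,\qquad\|G^e_{UU}\|\le C_1\quad\text{whenever }o(e)\in U.
\end{equation}
Call $U$ \emph{good} if it is sound and its shortcuts lead only to sound windows. By Markov's inequality, unsound windows cover at most $e^{-ck}n$ vertices outside an event of probability $C/y$. By (T1) and Cauchy--Schwarz, good windows then cover $(1-o_k(1))n$ vertices.

\emph{Step 2: the equation on a good window.} Let a shortcut $e$ join $v\in U$ to $t$. By \eqref{window}, $G_{vv}$, $G_{tt}$ and $G^e_{o(e)o(e)}$ are bounded by $C_1$. By (iii), $|G^e_{tx}|\le\eps$ for all $x\in U$, whichever end owns $e$. Lemma \ref{tools}(d) gives
\[
G^e_{tt}=\frac{(1+\sigma\beta)^2G_{tt}}{1+\sigma^2G^e_{vv}G_{tt}},
\]
and the same formula with $v,t$ exchanged. Hence $G^e_{tt}=G_{tt}+o_k(1)$, and $G_{tx}=-\sigma G^e_{tt}G_{vx}+O(\eps)$ for $x\in U$. Summing over the shortcuts at $v$,
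\[
(RG)_{vx}=-\Sigma_vG_{vx}+O(k\eps),\qquad\Sigma_v=\sigma^2\sum_eG^e_{tt}=\sum_t\sigma R_{vt}\,\chi(G_{tt})+o_k(1).
\]
The $\Sigma_v$ are $O(1)$. By (T2), the sum of $|\Sigma_v-\bar m|^2$ over good windows is $o_k(1)n$.

Put $M_U=(L_U-z-\bar m)^{-1}$. By $\mathcal A(z)$ its norm is $O(1)$. The equation $(H-z)G=1$ shows that $(L_U-z-\bar m)G_{UU}-1$ equals $\diag(\Sigma_v-\bar m)G_{UU}$, up to entries $O(k\eps)$, except in the $2h$ rows nearest the ends of $U$. Multiply by $M_U$. The exceptional rows give a matrix of rank at most $2h$. Its norm is $O(1)$, because all other terms have norm $O(1)$. Therefore
\[
\|G_{UU}-M_U\|_{\HS}^2\le O(1)\Big(k+\sum_{v\in U}|\Sigma_v-\bar m|^2\Big).
\]
So $G_{tt}=(M_U)_{tt}+o_k(1)$ for all but $o_k(1)n$ vertices.

By (T3), $\bar m=m_0(z+\bar m)+o_k(1)$, where $1+\zeta m_0(\zeta)+(1-p)m_0(\zeta)^2=0$. Thus $1+z\bar m+(2-p)\bar m^2=o_k(1)$. The second root of this quadratic lies in the lower half-plane, so $\bar m=m(z)+o_k(1)$. Also by (T3), for all but $o_k(1)n$ vertices $t$, the spectral measure of $L_U$ at $t$ gives mass at least $1/2$ to $[-3,3]$. For these,
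\[
\im(M_U)_{tt}\ge\frac{\im m(z)}{4(\eta_0+8)^2}\ge5c_0,
\]
where the last inequality fixes our choice of $c_0$. This proves \eqref{improve}.

\emph{Step 3: iteration.} Let $\theta>0$ be small in terms of $p,I,\delta$. By Lemma \ref{tools}(c), \eqref{improve} at height $\eta$ implies both $\mathcal A$ and the inequalities defining $\Omega_K$ at all heights in $[\eta/(1+\theta),\eta]$. Iterate along $\eta_j=\eta_0(1+\theta)^{-j}$. The sum of $C/(n\eta_j)$ over $n\eta_j\ge K$ is at most $C/K$.
\end{proof}

\section{The Moments of the Resolvent}
The weak law leaves a small fraction of the vertices uncontrolled. We now bound the resolvent at every vertex, down to $\eta=1/n$. From here on $C$ may depend on $k$, $E$ and $K$.

\begin{prop}\label{moments}
Fix an integer $Q\ge1$. If $\delta$ is small and $k$ is large in terms of $p,I,Q$, then for almost every $E\in I$ and every $K$,
\[
\P\big(\Omega_K\cap\{|G_{xx'}|>CT^2\}\big)\le CT^{-Q}
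\]
uniformly in $n$, $x,x'$, $\eta\in[1/n,1]$ and $T\ge1$. The same bound holds for $G^e$, conditionally on $e$ being rewired to any given target.
\end{prop}
\begin{proof}
Put $c_p=p/8$ and $\kappa=c_p/(6(Q+1))$. Call a vertex \emph{poor} if it owns fewer than $\gamma h$ rewired slots, and \emph{rich} otherwise. For $\gamma\le p/2$, vertices are independently poor with probability at most $e^{-c_ph}$. The \emph{mass} of a set with $a$ poor and $b$ rich vertices is $a+Bb$. We choose $\gamma$ small, then $B$ large, then $\delta$ small, and finally $k$ large.

\emph{Step 1: the exceptional energies.} A rooted tree on $s$ vertices in the graph is specified by three data. These are a plane tree; a label on each edge giving its slot number, its owning end, and whether it is rewired; and the name of the farther end of each of its $j$ shortcuts. There are at most $(16h)^s$ choices for the first two. There are at most $n^j$ choices of names, and given the rewired slots each occurs with probability at most $n^{-j}$.

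For a connected set $S$, take a spanning tree that contains a spanning forest of the kept edges inside $S$. The \emph{surplus} of $S$ is the number of shortcuts inside $S$ that are not in this tree. If $h|S|<n/2$, the matrix $H_{SS}$ is determined up to relabeling by the labeled plane tree, the set of rewired slots of each vertex, and the surplus edges. A poor vertex has at most $e^{\kappa h/4}$ possible sets of rewired slots if $\gamma$ is small. A rich vertex has at most $2^h\le e^{B\kappa h/4}$. So, for large $k$, sets of mass at most $\mm$ and surplus at most $Q$ give at most $Ce^{\kappa h\mm}$ different matrices, from a list independent of $n$. Each has at most $\mm$ eigenvalues. By the Borel--Cantelli lemma, for almost every $E$ all of them satisfy
\begin{equation}\label{dioph}
\|(H_{SS}-z)^{-1}\|\le C(E)e^{2\kappa h\mm}.
\end{equation}
Fix such an $E$.

\emph{Step 2: loud vertices.} Call $v$ \emph{loud} if $\sigma^2|G_{vx}|^2>\im G_{xx}$. Let $U$ be a fixed set containing $x$, and condition as in Step 1 of Proposition \ref{weak}. Call $t$ \emph{bright} if $2c_0\le\|W_t\|^2\le3C_1$, and suppose that at least $n/2$ vertices are bright. We claim that there is $r_0=r_0(c_0,C_1,Q)$ with the following property. If $r_0$ slots of $v\in U$ have independent uniform bright targets $t_1,\dots,t_{r_0}$, and all other targets are fixed, then
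\begin{equation}\label{loud}
\P(v\text{ is loud})\le C(|U|/y)^{Q+1}.
\end{equation}
Let $\mathcal F$ be spanned by $W(a_v)-\sum_jW_{t_j}$ and the $W(a_{v'})$, $v'\in U\setminus\{v\}$. Call $j$ \emph{stale} if $W_{t_j}$ has projection longer than $1/r_0$ on the span of $\mathcal F$ and the earlier $W_{t_i}$. By Lemma \ref{tools}(f), the probability of more than $Q$ stale indices is at most the right side of \eqref{loud}. Otherwise the distance of $W(a_v)$ from $\mathcal F$ is at least
\[
\sqrt{(r_0-Q)(2c_0-r_0^{-2})}-1-Q\sqrt{3C_1},
\]
which exceeds $1$ for large $r_0$. Lemma \ref{tools}(e) with $\phi=\be_x$ then shows that $v$ is not loud.

\emph{Step 3: loud clusters are small.} We may assume that $T$ exceeds $K$ and a large constant. Suppose first that $T\le y$, and put $\mm=\lceil\log T/(6\kappa h)\rceil$. For large $k$ we have $(32h/\delta)^{\mm+B}\le CT^{1/2}$. Let $S_*$ be the component of $x'$ in the subgraph induced by $x'$ and the loud vertices.

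If $S_*$ has mass greater than $\mm$, it contains a connected set $S\ni x'$ with mass in $(\mm,\mm+B]$. We take a union bound over the spanning tree of $S$, with $s$ vertices, and over the division into $a$ poor and $b$ rich vertices. The poor vertices contribute a factor $e^{-c_pha}$. Put $U=S\cup\{x\}$. On $\Omega_K$, Lemma \ref{tools}(b) shows that at least $(1-2\delta)n$ vertices are bright. This last event depends only on $G^{(U)}$, and we condition on it. The rewired slots owned by $U$ that are not in the tree still have independent uniform targets.

If a vertex of $S\setminus\{x'\}$ has $r_0$ such slots with bright targets, we apply \eqref{loud} to it. If none has, then at least $\gamma h(b-1)/2-s$ such slots of rich vertices have targets that are not bright. For small $\delta$ this has probability at most
\[
2^{hb}(2\delta)^{\gamma h(b-1)/2-s}\le C\delta^{-s}e^{-c_phBb}.
\]
Since $e^{-c_ph\mm}\le T^{-Q-1}$, the probability that $\Omega_K$ holds and $S_*$ has mass greater than $\mm$ is at most
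\[
C\sum_{s\le\mm+B}(32h/\delta)^s\big(e^{-c_ph\mm}+s^{Q+2}y^{-Q-1}\big)\le CT^{-Q}.
\]
Next consider all connected sets containing $x'$ of size at most $\mm$. The probability that one has surplus greater than $Q$ is at most $\sum_{s\le\mm}(16h)^s(hs^2/n)^{Q+1}\le CT^{-Q}$. The total degree of such a set is at most $(2h+1)s$ plus a binomial variable of mean at most $hs$. So the probability that one has total degree greater than $10h\mm$ is at most $\sum_{s\le\mm}(16h)^se^{-5h\mm}\le CT^{-Q}$.

\emph{Step 4: conclusion.} Outside these events, apply \eqref{dioph} to the equation $(H-z)G\be_x=\be_x$ restricted to $S_*$. No outside neighbor of $S_*$ is loud, so
\[
|G_{x'x}|\le CT^{1/3}\big(1+10h\mm\sqrt{\im G_{xx}}\big).
\]
Taking $x'=x$ gives $|G_{xx}|\le CT$, and then $|G_{x'x}|\le CT$. If $y<T\le n$, use this bound at height $T/n$ and Lemma \ref{tools}(c) to get $|G_{xx'}|\le CT^2$. If $T>n$, use $\|G\|\le n$. The proof applies to $H^e$ as well: the slot $e$ is never used, and the count of bright vertices tolerates a change of rank two.
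\end{proof}

We take $Q\ge60$ from now on. Then these resolvent entries have bounded $24$th moments on $\Omega_K$. Letting $K\to\infty$ shows that they are bounded in probability.

\section{The Local Law}\label{s:local}
\begin{proof}[Proof of Theorem \ref{A}]
By Proposition \ref{density} we may work in $IW$. Fix $E$ such that $m_*(E)$ exists and Proposition \ref{moments} holds. Part (1) follows from Proposition \ref{weak} at fixed $\eta$, on letting $n\to\infty$ and then $\eta\to0$. For part (3), an eigenvector $\phi$ as in the statement has $n\phi_x^2\le(1+R^2)\im G_{xx}(E+\ii/n)$. Take $Q>2/\eps$ and $T=n^{\eps/2}$, and use a union bound over $x$.

For part (2), let $z=E+\ii\eta_n$. Let $z'=E+\ii\eta_n'$, where $\eta'_n\to0$ so slowly that $n\eta_n'\to\infty$ and $n^{-1}\Tr G(z')\to m_*(E)$ in probability. Primes denote quantities at $z'$. It suffices to prove
\begin{equation}\label{goal}
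n^{-1}\sum_t|G_{tt}-G'_{tt}|\to0\quad\text{in probability.}
\end{equation}

\emph{Step 1: identities on a block.} A \emph{block} is a component of the graph of kept edges. A \emph{cut} is a gap between consecutive vertices that no kept edge crosses. Each gap is a cut with probability $p^{h(h+1)/2}$, and distant gaps are independent. Hence the ring length of the block $\mathcal B$ of a uniform vertex is bounded in probability. In this step $o(1)$ means convergence to zero in probability for that block.

A \emph{port} $a$ is an end of a shortcut $e$. Let $v(a)$ be its vertex and $\bar a$ the opposite port. Define
\begin{gather*}
\Gamma_a=G^e_{v(\bar a)v(\bar a)},\qquad G_{ab}=G_{v(a)v(b)},\qquad\kappa_a=1+\sigma^2\Gamma_aG_{aa},\\
u_a=\Gamma_a-\Gamma'_a,\qquad g_a=\sqrt{\im\Gamma_a\im\Gamma'_a}.
\end{gather*}
For ports of $\mathcal B$ all these quantities are bounded in probability. Since $t(e)$ is uniform and independent of $G^e$, Lemma \ref{tools}(a) shows that $G^e_{xx'}=o(1)$ for $x$ and $x'$ at bounded ring distance from $o(e)$ and $t(e)$ respectively. Lemma \ref{tools}(d) gives $\kappa_a=\kappa_{\bar a}$ exactly, $\kappa_a\Gamma_{\bar a}=G_{aa}+o(1)$, and
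\begin{equation}\label{block}
\Big(L_{\mathcal B}-E-\sigma^2\sum_{b}\Gamma_b\,\be_{v(b)}\be_{v(b)}^T\Big)G_{\mathcal B\mathcal B}=1+o(1).
\end{equation}
Here and below, sums run over the ports of $\mathcal B$. Comparing \eqref{block} at $z$ and $z'$ gives $G_{aa}-G'_{aa}=\sigma^2\sum_bG_{ab}G'_{ab}u_b+o(1)$. Move the term $b=a$ to the left, which then becomes $G_{aa}\kappa_a'-G'_{aa}\kappa_a$. We obtain the first of the identities
\begin{align}
\kappa_a\kappa'_a\,u_{\bar a}&=\sigma^2\sum_{b\ne a}G_{ab}G'_{ab}u_b+o(1),\label{diff}\\
|\kappa_a|^2\im\Gamma_{\bar a}&=\sigma^2\sum_{b\ne a}|G_{ab}|^2\im\Gamma_b+o(1).\label{flux}
\end{align}
The second is the same computation with $\bar z$ in place of $z'$.

\emph{Step 2: equality in the triangle inequality.} Put $J_a=|\kappa_a\kappa'_a|\,g_a|u_{\bar a}|$ and
\[
Y_a=\sigma^2g_a\Big(\sum_{b\ne a}|G_{ab}G'_{ab}u_b|-\Big|\sum_{b\ne a}G_{ab}G'_{ab}u_b\Big|\Big)\ge0.
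\]
By Cauchy--Schwarz and \eqref{flux} at $z$ and $z'$, we have $\sigma^2\sum_{a\ne b}|G_{ab}G'_{ab}|g_a\le|\kappa_b\kappa'_b|g_{\bar b}+o(1)$. Multiply by $|u_b|$, sum over $b$, and use \eqref{diff}. The result is
\[
\sum_a\big(J_a+\min(Y_a,1)-J_{\bar a}\big)\le o(1).
\]
The left side is always at most $\sum_a(J_a+1)$. By Proposition \ref{moments}, on $\Omega_K$ the sum of $J_a^2$ over all ports of the graph has expectation $O(n)$. We may therefore sum over all blocks with a total error $o(n)$ in probability. The terms $J_a$ and $J_{\bar a}$ cancel, and
\begin{equation}\label{Y}
n^{-1}\sum_{\text{all ports}}\min(Y_a,1)\to0\quad\text{in probability.}
\end{equation}

\emph{Step 3: the equality case.} Call a vertex \emph{loose} if it forms a block by itself. The fraction of loose vertices tends to $p^{2h}>0$. Let $\nu_n$ be the empirical law of $(G_{tt},G'_{tt})$ over all vertices. Let $\hat\nu_n$ be the empirical law over loose $v$ of the list $\big((G_{vv},G'_{vv}),(\Gamma_a,\Gamma'_a)_a\big)$, with the $h$ ports owned by $v$ listed first. These random measures are tight. Let $(\nu,\hat\nu)$ be a subsequential limit in law. Almost surely:
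\begin{itemize}
\item $\nu$ gives positive mass to $\C_+\times\C_+$, by Proposition \ref{weak};
\item under $\hat\nu$ the law of $(G,G')$ is absolutely continuous with respect to $\nu$, and the first $h$ ports have law $\nu^{\otimes h}$, by Lemma \ref{sample};
\item under $\hat\nu$ we have $G\,(E+\sigma^2\sum_a\Gamma_a)=-1$, and likewise with primes, by \eqref{block};
\item under $\hat\nu$, if $g_a>0$ then all nonzero $u_b$ with $b\ne a$ have the same argument, by \eqref{Y}.
\end{itemize}
Suppose that $\nu$ is not supported on the diagonal. Applying the last property to the first three ports shows that there is a closed ray $\mathcal R$ from the origin that contains $\Gamma-\Gamma'$ for $\nu$-almost every $(\Gamma,\Gamma')$. With positive $\hat\nu$-probability, $g_1>0$, $g_2>0$ and $u_3\ne0$. On this event every $u_b$ lies in $\mathcal R$, and their sum is not zero. The number $G-G'=\sigma^2GG'\sum_bu_b$ also lies in $\mathcal R$, so $GG'\ge0$. But $g_1>0$ forces $G,G'\in\C_+$, and a product of two points of $\C_+$ is never in $[0,\infty)$.

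Hence $\nu$ is supported on the diagonal. The moment bounds now give \eqref{goal}.
\end{proof}

\section{The Planted Trees}
The graph has no pendant trees, because each vertex owns $h\ge2$ edges. A planted tree must therefore send its unused slots somewhere. We send them to vertices of high degree, where they have almost no effect.

\begin{defn}
A \emph{gadget} is a finite oriented forest whose vertices are \emph{terminals}, of out-degree $0$, and $g$ \emph{inner} vertices, of out-degree at most $h$. To \emph{plant} it with parameter $D$ in a configuration on $n-g$ vertices, make the following independent uniform choices.
\begin{itemize}
\item Insert each inner vertex into the ring at a cut, with all its slots rewired. Its first slots hold its outgoing edges in the gadget.
\item Identify each terminal with an old vertex.
\item Send each remaining slot of an inner vertex to a \emph{sink}, that is, an old vertex that is the target of exactly $D$ old slots.
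\end{itemize}
Relabel the vertices in ring order. All old edges are preserved.
\end{defn}

\begin{lem}\label{plant}
For a fixed gadget and fixed $D$, planting in $SW(n-g,k,p)$ gives a law at total variation distance $o(1)$ from $SW(n,k,p)$.
\end{lem}
\begin{proof}
Components can be planted in turn, since later choices avoid the earlier ones with probability $1-o(1)$. So assume that the gadget is connected, with $\ell$ terminals and $r$ unused slots. Together with its sinks it is a tree with $g+\ell+r$ vertices and $gh$ edges.

First work in $IW$. Let $N(\omega)$ count the placements of this tree through which $\omega$ can arise by planting. We count only placements whose vertices are at ring distance greater than $2h$ from each other and from vertex $1$; the others have total planted probability $o(1)$. A placement prescribes $gh$ targets. It also requires that no kept edge crosses or meets an inner vertex, that no other slot targets an inner vertex, and that exactly $D$ other slots target each sink. Its probability is therefore $(c+o(1))n^{-gh}$ for some $c>0$, and $\E N\asymp n$.

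Two distant placements are asymptotically independent. Pairs of overlapping placements contribute $O(n)$ to $\E N^2$, since their union is connected. Pairs that are disjoint but close on the ring also contribute $O(n)$. Thus $N/\E N\to1$ in $L^2$.

Let $\omega'$ be obtained by removing a placement. Suppose it has $R'$ rewired slots, $C'$ cuts and $N'$ possible sinks. This placement contributes
\[
(n/p)^{gh}(1-g/n)^{-R'}(C')^{-g}(n-g)^{-\ell}(N')^{-r}
\]
to the density of the planted law with respect to $IW(n,k,p)$ at $\omega$. The numbers $R',C',N'$ differ by $O(1)$ from those of $\omega$. Divided by $n$, they converge in probability to positive constants under both laws. Hence, on an event of probability $1-o(1)$ under both laws, the density is $(1+o(1))\alpha_nN$ with $\alpha_n$ deterministic. Integration gives $\alpha_n\E N\to1$, so the density tends to $1$ in probability. This proves the claim for $IW$.

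Planting changes simplicity with probability $o(1)$. Indeed, the new shortcuts are long and distinct, and a uniform cut is unlikely to be near one of the $O(1)$ expected shortcuts of length at most $h$. Proposition \ref{density} completes the proof.
\end{proof}

\begin{lem}\label{sink}
Let $u,u'$ be independent uniform sinks and $t$ an independent uniform vertex. Let $n\to\infty$ and then $D\to\infty$. Then $G_{uu}$, $G_{uu'}$ and $G_{ut}$, evaluated at $E+s/n$, tend to zero locally uniformly in $s\in\C_+$, in measure with respect to $\P\otimes dE$ on $I$.
\end{lem}
\begin{proof}
Work in $IW$. Let $v_1,\dots,v_D$ own the slots that target $u$, and put $\phi=D^{-1}\sum_j\be_{v_j}$. With probability $1-o(1)$ the $v_j$ are distinct and have no common neighbors other than $u$. Their expected degrees are bounded independently of $D$. So $\|\phi\|$ and $\|A\phi-\be_u\|$ are $O(D^{-1/2})$ in probability. Since $\|G(\ii)A\|\le\sigma^{-1}$, the same holds for $\|G(\ii)\be_u\|$.

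Let $F(z)=\langle b,G(z)b\rangle$, with $b=\be_u$ or $b=\be_u+\be_{u'}$. Then $F(\ii)\to0$ in probability. The function $\operatorname{Re}\frac F{F+\ii}$ is bounded and harmonic on $\C_+$, and lies between $|F|^2/(1+|F|)^2$ and $|F|$. Poisson's formula on the line $\im z=1/n$ gives
\[
\int_I\frac{|F(E+\ii/n)|^2}{(1+|F(E+\ii/n)|)^2}\,dE\le C|F(\ii)|.
\]
Lemma \ref{tools}(c) and polarization give the claims for $G_{uu}$ and $G_{uu'}$. For $G_{ut}$, use Lemma \ref{tools}(a) and (c).
\end{proof}

Let $H_{\rm in}$ be the block of $H$ on the inner vertices, and let $P$ couple them to the terminals and sinks. The \emph{response} of the gadget is $V(z)=-P^T(H_{\rm in}-z)^{-1}P$. Its terminal block does not depend on the unused slots.

\begin{lem}\label{response}
Let $E\ne0$, $w\ne0$ and $b\in\{\pm J^{-1/2}\}^J$. There are gadgets with $J$ terminals, and with $H_{\rm in}-E$ invertible, for which the terminal block of $V(E)$ is arbitrarily close to $wbb^T$.
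\end{lem}
\begin{proof}
We eliminate inner vertices by Schur's formula, always with nonzero pivots. A leaf attached to $x$ adds $\sigma^2/E$ to the diagonal entry at $x$. A star with $j$ leaves, attached by its center, adds $\sigma^2E/(E^2-j\sigma^2)$. For large $j$ this number has the opposite sign and is arbitrarily small. Sums of these numbers are dense in $\R$. So pendant trees can add approximately any real number to any diagonal entry.

A new vertex with diagonal entry $a$, joined to $x$ and $x'$, adds $\sigma^2/(E-a)$ to the four entries indexed by $x,x'$. After cancelling the two diagonal ones, we have an edge of approximately any nonzero weight. Finally, join a center with diagonal entry $E-1/w$ to the terminals by edges of weights $b_j$. Eliminating the center gives $wbb^T$. Orient pendant trees toward their attachment points, and let each new joining vertex point to $x$ and $x'$. All out-degrees are at most $2$.
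\end{proof}

\section{The Gaussian Perturbation}
\begin{notn}
Put $X_n=X_n(E)=n(H_n-E)$. For a real symmetric matrix $X$ of any size, put $f_X(s)=\Tr(X-s)^{-1}$. A \emph{test function} is $F(X)=\varphi(f_X(s_1),\dots,f_X(s_r))$, with $s_j\in\C_+$ and $\varphi\in C_c^\infty(\C^r)$. Below, $\mathbf g,\mathbf g_1,\mathbf g_2,\dots$ are independent standard Gaussian vectors, independent of the graph, as is $Z$.
\end{notn}

\begin{lem}\label{clt}
Fix a test function $F$ and an invertible real matrix $w=\diag(w_1,\dots,w_\ell)$. Let $b_l=J^{-1/2}\sum_{j\le J}\xi_{lj}\be_{t_{lj}}$, with independent uniform signs and vertices, and put $q(s)=(b_l^TG(E+s/n)b_{l'})_{l,l'}$. For almost every $E\in I$, as $n\to\infty$ and then $J\to\infty$,
\[
\E F\Big(X_n+n\sum_lw_lb_lb_l^T\Big)-\E F\Big(X_n+\sum_lw_l\mathbf g_l\mathbf g_l^T\Big)\to0.
\]
In the same limit, $q(s)$ and $\det(1+wq(s))^{-1}$ are bounded in probability, locally uniformly in $s$.
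\end{lem}
\begin{proof}
The first matrix has $f(s)=f_{X_n}(s)-\partial_s\log\det(1+wq(s))$. The second obeys the same formula with $q$ replaced by $\tilde q(s)=(\mathbf g_l^T(X_n-s)^{-1}\mathbf g_{l'})$. We compare $q$ with $\tilde q$, conditionally on the graph. By Proposition \ref{moments}, $n^{-1}\sum_t|G_{tt}(E+\ii/n)|^2$ is bounded in probability, so we may assume it is bounded.

Let $(x_\alpha,\phi_\alpha)$ be the eigenpairs of $X_n$. Split each spectral sum at $|x_\alpha|=L$. For $s$ in a compact set and $L$ large, the outer parts of $q$ and $\tilde q$ both have mean $\sum_{|x_\alpha|>L}(x_\alpha-s)^{-1}$ times the identity. Their entries have variance at most
\[
\frac{C_L}J+C\sum_{|x_\alpha|>L}x_\alpha^{-2}\le\frac{C_L}J+\frac CL\im f_{X_n}(\ii L).
\]
The first term comes from the diagonal terms of $b_l^TGb_l$. The second is small in probability for large $L$, by Theorem \ref{A}(2).

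The number of inner eigenvalues is at most $C_L$, and $n\phi_\alpha(t)^2\le(1+L^2)\im G_{tt}(E+\ii/n)$ for each of them. So the vector $(\sqrt n\langle b_l,\phi_\alpha\rangle)_{|x_\alpha|\le L}$ is a normalized sum of $J$ independent centered vectors with identity covariance and bounded fourth moments. It is uniformly close in law to a standard Gaussian vector when $J$ is large. Hence $q$ and $\tilde q$ are close in law, and by Cauchy's formula this holds jointly with their derivatives.

By Theorem \ref{A}, for large $L$ there are at least $\ell$ inner eigenvalues with probability close to one. The least eigenvalue of $\im\tilde q(s)$ is therefore bounded below in probability, and $(w^{-1}+\tilde q)^{-1}$ is bounded in probability. Both claims follow.
\end{proof}

The next lemma is a Lindeberg replacement whose error does not depend on the dimension.

\begin{lem}\label{lind}
Let $F$ be a test function, $\tau>0$, $\ell\ge\tau$ even, and $w_l=(-1)^l\sqrt{\tau/\ell}$. For every $X$,
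\[
\Big|\E F\Big(X+\sum_{l\le\ell}w_l\mathbf g_l\mathbf g_l^T\Big)-\E F(X+\sqrt\tau Z)\Big|\le C_F\,\tau^{3/2}\ell^{-1/2}.
\]
\end{lem}
\begin{proof}
Put $\mathcal LF(X)=\frac12\E D^2F(X)[Z,Z]$. We show that, for $|w|\le1$, both $\E F(X+wZ)$ and $\E F(X+w(\mathbf g\mathbf g^T-1))$ equal $F(X)+w^2\mathcal LF(X)+O(|w|^3)$, uniformly in $X$ and its size. The lemma then follows by telescoping, since $\sum_lw_l=0$.

The function $\mathcal L^2F$ is a finite sum of derivatives of $\varphi$ multiplied by traces of products of resolvents. On the support of $\varphi$ all these traces are bounded, because $\|(X-s)^{-1}\|_{\HS}^2=\im f_X(s)/\im s$. Two applications of It\^o's formula prove the first claim.

For the second, put $q(s)=\mathbf g^T(X-s)^{-1}\mathbf g$. The perturbed matrix has
\[
f(s)=f_X(s+w)-\frac{w\,q'(s+w)}{1+wq(s+w)}.
\]
The last term is at most $1/\im s$ in absolute value. By Lemma \ref{tools}(c), if $|f_X(s_1)|$ exceeds a constant, then all terms in the claim vanish. Otherwise $q(s_1)$ has all moments bounded. On the event $|q(s_1)|\le c/|w|$ the denominators are at least $1/2$, and Taylor's formula in $w$ has a remainder bounded by $|w|^3$ times a polynomial in $|q(s_1)|$. The complementary event contributes $O(|w|^3)$. Finally, $\mathbf g\mathbf g^T-1$ has the same mean and covariance as $Z$.
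\end{proof}

\begin{prop}\label{invariance}
Given finitely many test functions and $\tau,\eps>0$, there is an integer-valued step function $g$ on $I$ such that each of these test functions satisfies
\[
\limsup_{n\to\infty}\int_I\big|\E F(X_n(E))-\E F\big(X_{n-g(E)}(E)+\sqrt\tau Z\big)\big|\,dE\le\eps .
\]
\end{prop}
\begin{proof}
Choose $\ell$ and $w_l$ so that the error in Lemma \ref{lind} is small. By dominated convergence, choose $J$ so that the error in Lemma \ref{clt} has small integral over $I$.

Remove a short interval around $0$ from $I$, and fix an accuracy $\eps'>0$. By Lemma \ref{response}, continuity and compactness, the rest is covered by finitely many closed intervals with the following property. For each interval and each choice of the signs $\xi_{lj}$, there is a gadget with $\ell J$ terminals such that, throughout the interval, $H_{\rm in}-E$ is invertible and the terminal block of $V(E)$ is within $\eps'$ of the matrix representing $\sum_lw_lb_lb_l^T$. By adding isolated inner vertices, we give all gadgets of one interval the same number $g$ of inner vertices.

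Choose the signs at random and plant the corresponding gadget in $H_{n-g}$. By Lemma \ref{plant}, the resulting matrix $\tilde H$ has the law of $H_n$ up to $o(1)$ in total variation. Let $\mathcal G(z)$ be the resolvent of $H_{n-g}$ restricted to the terminals and sinks. Schur's formula gives
\[
\det(\tilde H-z)=\det(H_{\rm in}-z)\det(H_{n-g}-z)\det\big(1+V(z)\mathcal G(z)\big).
\]
Put $z=E+s/n$. The first factor contributes $O(1/n)$ to $n^{-1}\Tr(\tilde H-z)^{-1}$. The difference between the scalings $n$ and $n-g$ is negligible by Lemma \ref{tools}(c).

The terminal block of $\mathcal G$ is bounded in probability, with a bound that does not depend on the gadget. By Lemma \ref{sink}, its other entries are negligible for large $D$. So if we choose $\eps'$ small and then $D$ large, the last factor is close to $\det(1+wq(s))$, locally uniformly in $s$, outside a set of small $\P\otimes dE$ measure. By Lemma \ref{clt} this determinant stays away from zero, so the logarithmic derivatives are close too. Thus $\E F(X_n)$ is close in $L^1(I)$ to $\E F(X_{n-g}+(n-g)\sum_lw_lb_lb_l^T)$. Lemmas \ref{clt} and \ref{lind} finish the proof.
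\end{proof}

\section{The Limiting Point Process}
We use the following special case of the bulk universality theorem of Erd\H{o}s, Kr\"uger and Schr\"oder \cite[Corollary 2.6]{EKS}.

\begin{thm}[\cite{EKS}]\label{eks}
Let $V_N$ be deterministic real symmetric $N\times N$ matrices of bounded norm whose spectral distributions converge to $\vartheta$, and let $t_N\to t>0$. Suppose that the free convolution of $\vartheta$ with the semicircle law of variance $t$ has density $\rho_0>0$ at $0$. Then the eigenvalues of $NV_N+\sqrt{Nt_N}\,Z$ converge in law to $\Sine(\rho_0)$.
\end{thm}

The source states convergence of all correlation functions. This implies convergence in law, because the counts of $\Sine$ have exponential moments. The density of the free convolution is continuous, and its Stieltjes transform at $z\in\C_+$ is the unique solution in $\C_+$ of $\zeta=m_\vartheta(z+t\zeta)$, where $m_\vartheta$ is the Stieltjes transform of $\vartheta$ \cite{Biane}.

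Our local law has no rate, and $\tau$ may grow very slowly compared with the dimension. The next proposition reduces this situation to Theorem \ref{eks}. Its first step uses the method of characteristics, as in \cite{AH}.

\begin{prop}\label{relax}
Let $X$ and $\tau\to\infty$ vary along a deterministic sequence. Suppose that $f_X(\tau\zeta)\to a+\ii\pi\rho$ for every $\zeta\in\C_+$, where $a\in\R$ and $\rho>0$. Then the eigenvalues of $X+\sqrt\tau Z$ converge in law to $\Sine(\rho)$.
\end{prop}
\begin{proof}
We may take $X$ diagonal, with entries $x_\alpha$. The hypothesis implies that $\tau^{-1}\sum_\alpha\delta_{x_\alpha/\tau}$ converges vaguely to $\rho\,dx$. Fix a large $L$ and put $\Lambda=L\tau$. Split $X=X_1\oplus X_2$, where $X_1$ contains the $N\sim2\rho\Lambda$ entries in $[-\Lambda,\Lambda]$. The constants $B,C$ below depend only on $a$ and $\rho$, once $\tau$ is large in terms of $L$. Comparison with $f_X(\ii\Lambda)$ gives $|f_{X_2}(x)|\le B$ and $f_{X_2}'(x)\le B/\Lambda$ at $x=\pm\Lambda/2$.

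\emph{Step 1: the outer block keeps its gap.} Let $Z_t$ be a symmetric matrix Brownian motion, with $Z_1$ a GOE matrix. Put $M_t=(X_2+Z_t-x_t)^{-1}$, $\theta_t=\Tr M_t$ and $v_t=\Tr M_t^2$, where $dx_t=-\theta_t\,dt$ and $x_0=\pm\Lambda/2$. It\^o's formula gives $dM=-M\,dZ\,M+M^3dt$, and hence
\[
d\theta=-\Tr(M^2dZ)+\Tr M^3\,dt,\qquad dv=-2\Tr(M^3dZ)+(v^2+3\Tr M^4)\,dt.
\]
Stop when $|\theta|=2B$ or $v=2B/\Lambda$. Up to time $\tau$, the drift and the quadratic variation of $\theta$ tend to zero. The drift of $v$ is at most $C/(L\Lambda)$, and its quadratic variation is at most $C/(L\Lambda^2)$. By Doob's inequality, neither path is stopped before $\tau$, with probability $1-C/L-o(1)$.

On that event no eigenvalue meets either path, and each path moves by at most $2B\tau\le\Lambda/4$. So no eigenvalue lies between the paths at time $\tau$. Between them the trace of the resolvent is monotone and the trace of its square is convex. Thus $M(s)=(X_2+Z_\tau-s)^{-1}$ satisfies
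\begin{equation}\label{gap}
\|M(0)\|\le4/\Lambda,\qquad|\Tr M(0)|\le C,\qquad\Tr M(0)^2\le C/\Lambda .
\end{equation}

\emph{Step 2: reduction to the inner block.} Write $X+\sqrt\tau Z$ with diagonal blocks $X_1+\sqrt\tau Z'$ and $X_2+Z_\tau$ and off-diagonal block $\sqrt\tau Y$. The three Gaussian matrices are independent. The Schur complement at $s$ is $X_1+\sqrt\tau Z'-s-\Sigma(s)$, where $\Sigma(s)=\tau Y^TM(s)Y$. For a fixed symmetric matrix $S$ and a standard Gaussian matrix $Y$ with $N'$ columns, Bernstein's inequality and a net argument give
\begin{equation}\label{net}
\|Y^TSY-(\Tr S)1\|\le C\big(\sqrt{N'}\|S\|_{\HS}+N'\|S\|\big)
\end{equation}
with probability at least $1-2e^{-N'}$. For $|s|\le\Lambda/8$ we have $M(s)^2\le4M(0)^2$. So \eqref{gap} and \eqref{net} give $0\le\Sigma'(s)\le C/L$ on that interval. Count the negative eigenvalues of the Schur complement. It follows that the eigenvalues of $X+\sqrt\tau Z$ in any fixed bounded interval are those of
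\[
\hat X=X_1-\Sigma(0)+\sqrt\tau Z',
\]
each multiplied by a factor $1+O(1/L)$.

\emph{Step 3: the density of the reduced matrix.} Put $\theta=\Tr M(0)$ and $\Delta=\Sigma(0)-\tau\theta$. Let $\Pi$ project onto the coordinates with $|x_\alpha|\le\sqrt L\,\tau$. By \eqref{net}, with probability $1-o(1)$,
\[
\|\Delta\|\le C\tau,\qquad\|\Pi\Delta\Pi\|\le C\tau L^{-1/4}.
\]
For $|\zeta-\ii\pi\rho|\le\pi\rho/2$, put $R=(X_1-\tau\theta-\tau\zeta)^{-1}$ and $\hat R=(X_1-\Sigma(0)-\tau\zeta)^{-1}$. Vague convergence gives
\[
\Tr R=\ii\pi\rho+O(1/L),\qquad\|R\|_{\HS}^2\le C/\tau,\qquad\|R(1-\Pi)\|_{\HS}^2\le C/(\sqrt L\,\tau).
\]
Hence $R\Delta R$ has trace norm at most $CL^{-1/4}$. Since $\hat R-R=(1+\hat R\Delta)R\Delta R$ and $\|\hat R\Delta\|\le C$, we get
\[
\Tr\hat R=\ii\pi\rho+O(L^{-1/4}).
\]

Condition on $Y$ and $Z_\tau$ satisfying these bounds. Put $V_N=(X_1-\Sigma(0))/N$ and $t_N=\tau/N$. The matrices $V_N$ have bounded norm, $t_N\to t=1/(2\rho L)$, and $\Tr\hat R$ is the Stieltjes transform of $V_N$ at $t_N\zeta$. Let $\vartheta$ be any subsequential limit of their spectral distributions. By Rouch\'e's theorem, for small $z$ the equation $\zeta=m_\vartheta(z+t\zeta)$ has a solution within $O(L^{-1/4})$ of $\ii\pi\rho$. So the free convolution has density $\rho+O(L^{-1/4})$ at $0$.

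By Theorem \ref{eks}, every subsequential limit of the conditional law of the eigenvalues of $\hat X$ is a $\Sine$ process of intensity $\rho+O(L^{-1/4})$. Letting $L\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
Put $\Phi(X)=\exp(-\Tr\psi(X))$, and let $\Phi_*(E)$ be the corresponding expectation for $\Sine(\rho(E))$. For almost every $E\in I$,
\begin{equation}\label{last}
\lim_{\tau\to\infty}\limsup_{n\to\infty}\big|\E\Phi(X_n(E)+\sqrt\tau Z)-\Phi_*(E)\big|=0.
\end{equation}
Otherwise there would be a violating sequence with $\tau\to\infty$ and $\tau/n\to0$. By Theorem \ref{A}(2), along a subsequence $f_{X_n}(\ii\tau r)\to m_*(E)$ almost surely for all rational $r>0$. Vitali's theorem extends this to all $\zeta\in\C_+$, which contradicts Proposition \ref{relax}.

Fix $\eps>0$. For almost every $E$, the numbers $f_{X_n}(\ii)$ are bounded in probability. So there is a test function $F_1=\varphi_1(f_X(\ii))$, with values in $[0,1]$, such that
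\[
\limsup_n\int_I\E\big(1-F_1(X_n(E))\big)\,dE\le\eps .
\]
Smoothing by the Poisson kernel and taking Riemann sums, we can approximate $\psi(x)$ by a finite sum $\sum_jc_j\im(x-s_j)^{-1}$, with error at most $\eps'/(1+x^2)$ for any $\eps'>0$. The resulting error in $\Tr\psi(X)$ is at most $\eps'\im f_X(\ii)$. Put
\[
F_2(X)=F_1(X)\exp\Big(-\sum_jc_j\im f_X(s_j)\Big).
\]
By Lemma \ref{tools}(c) this is a test function. For small $\eps'$ it satisfies $|\Phi-F_2|\le\eps+1-F_1$ for every matrix.

By \eqref{last} and dominated convergence, choose $\tau$ so that
\[
\limsup_n\int_I\big|\E\Phi(X_n(E)+\sqrt\tau Z)-\Phi_*(E)\big|\,dE\le\eps .
\]
Now apply Proposition \ref{invariance} to $F_1$ and $F_2$. Its step function $g$ takes finitely many values, so the last bound also holds with $n-g(E)$ in place of $n$. Combining the estimates gives
\[
\limsup_n\int_I|\E\Phi(X_n(E))-\Phi_*(E)|\,dE\le(5+2|I|)\,\eps .
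\]
Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
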